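# A Note on How Far the Equivalence of Information Gain and Eluder Dimension Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eluder dimension and critical information gain are equivalent when the function class is a ball of a Hilbert space. We determine which Banach spaces share this property. The equivalence holds, up to a constant change of scale, in every weak Hilbert space. In every other space it fails for all notions of information gain that satisfy three basic axioms. For the ball of $\ell_q$ with any $2<q<\infty$, the eluder dimension can be exponential in a power of the critical information gain, and we prove an upper bound of the same form. For $q<2$, it can be infinite while every critical information gain is finite.

## 1 Introduction

Eluder dimension [RV13] counts how many times in a row a function class can look settled on past actions and still be uncertain at the next one. Information gain [SKKS10] measures how much noisy observations reveal about the unknown function. Its critical version [DKL+21] is the first horizon at which the gain per observation drops to a given constant.

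Huang, Kakade, Lee and Lei [HKLL21] showed that for a ball of a *reproducing kernel Hilbert space* (RKHS), the eluder dimension is less than the critical information gain, and that the reverse holds up to a logarithmic factor. The first inequality was found concurrently in [JLM21]. The note [HKLL21] closes by pointing to general convex classes, for which information gain can be defined through a prior.

Later work separated eluder dimension from generalized rank [LKFS22] and studied which Banach spaces of functions lie in an RKHS [SS24]. Recent bounds involving information gain [JAT26, MS26] stay within kernel classes. These results leave open the following question:

> *For which convex classes is there a notion of information gain equivalent to eluder dimension, and how large is the gap when there is none?*

**Contribution.** We answer the first part for balls of Banach spaces with arbitrary action sets: such a notion exists exactly for the weak Hilbert spaces of Pisier [Pis88]. We answer the second part for $\ell_q$ balls, up to the value of one exponent. The lower bounds allow the prior to be chosen after the action set, and allow any constant noise level.

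| Function class | Worst eluder dimension at critical information gain $k$ |
|---|---|
| Dual ball of a weak Hilbert space | less than $k$ |
| Dual ball of any other Banach space | not $O(k)$ |
| Ball of $\ell_q$, $2<q<\infty$ | between $\exp(k^{a_q})$ and $\exp(C_qk^{q/2})$ |
| Ball of $\ell_q$, $1\le q<2$ | infinite |

The closest results we know concern the uniform approximation property. Johnson and Pisier [JP91] proved that its proportional form characterizes weak Hilbert spaces. Bourgain [Bou92] proved that in $L_p$, $p\neq2$, its uniformity function is not polynomial and has an exponential upper estimate. Our Lemma 4.4 is related by trace duality to his negative result, and we prove the quantitative form we need from scratch. Triangular determinant estimates like ours are also used for greedy algorithms [DPW13].

## 2 Preliminaries

**Notation.**

- $E$: a real Banach space, and $\mathcal X\subseteq E$: a nonempty bounded action set.
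- $\mathcal F=\{f\in E^*:\|f\|\le 1/2\}$: the function class. Thus $\mathcal F-\mathcal F$ is the unit ball.
- $\operatorname{vol}(M)=\sqrt{\det MM^\top}$: the volume spanned by the rows of $M$, equal to $1$ if there are none.

**Eluder Dimension.**

**Definition 2.1 (Eluder Dimension).** An action $x$ is $\epsilon$-independent of $x_1,\dots,x_n$ if some *witness* $f\in E^*$ satisfies $\|f\|\le1$, $\sum_if(x_i)^2\le\epsilon^2$ and $f(x)>\epsilon$. The eluder dimension $\mathrm{dim_E}(\mathcal F,\mathcal X,\epsilon)$ is the supremum of the lengths of sequences in $\mathcal X$ whose terms are all $\epsilon'$-independent of the earlier ones, for a common $\epsilon'\ge\epsilon$.

**Information Gain.**

**Definition 2.2 (Information Measure).** An information measure is a function $\gamma\ge0$ on finite sequences in $E$, with $\gamma(\emptyset)=0$, that has the following properties.

- **(I1) Data processing.** If $\sum_if(x_i)^2\le\sum_jf(y_j)^2$ for all $f\in E^*$, then $\gamma((x_i))\le\gamma((y_j))$.
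- **(I2) Subadditivity.** Its value on a concatenation is at most the sum of its values on the parts.
- **(I3) Normalization.** The function $\omega(t)=\sup_{\|x\|\le t}\gamma(x)$ tends to $0$ as $t\to0$ and is $O(\log t)$ as $t\to\infty$.

Its maximum and critical information gains are
$$\gamma_T(\lambda;\mathcal X)=\sup_{x_1,\dots,x_T\in\mathcal X}\gamma\big(x_1/\sqrt\lambda,\dots,x_T/\sqrt\lambda\big),\qquad \tilde\gamma(\lambda,c;\mathcal X)=\inf\{k\ge1:\gamma_k(\lambda;\mathcal X)\le ck\}.$$

**Remark 2.1.** Let $\theta$ be a random linear functional with $\mathbb E\,\theta(x)^2\le\|x\|^2$ for all $x\in E$. Observe each $\theta(x_i)$ with independent standard Gaussian noise. The mutual information between $\theta$ and the observations is an information measure. Indeed, in (I1) one experiment can be simulated from the other, (I2) follows from conditional independence, and $\omega(t)\le\frac12\log(1+t^2)$. The supremum over any family of such priors is again an information measure.

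**Definition 2.3 (Canonical Information Gain).** With $\phi$ ranging over linear contractions from $E$ into Hilbert spaces, let
$$\gamma^\star(x_1,\dots,x_T)=\sup_\phi\ \log\det\Big(I+\sum_{i=1}^T\phi(x_i)\phi(x_i)^\top\Big).$$

This is an information measure, and it is the usual information gain when $E$ is a Hilbert space. Each $\phi$ defines an RKHS whose ball of radius $1/2$ lies in $\mathcal F$. The proof of [HKLL21, Theorem 3.2] uses only one design of length $d$ with gain above $cd$, so it applies to a nearly optimal $\phi$. Hence in *every* Banach space, for actions of norm at most $B>\epsilon$ and $c>\log2$,
$$\mathrm{dim_E}(\mathcal F,\mathcal X,\epsilon)\ge\big(\tilde\gamma^\star(\epsilon^2,c;\mathcal X)-1\big)\frac{c-\log2}{\log(1+B^2/\epsilon^2)-\log2}.\tag{1}$$
It remains to study the opposite inequality.

**Weak Hilbert Space.**

**Definition 2.4 ([Pis88, JP91]).** Let $\Gamma_n=\sup|\det(f_i(x_j))_{i,j\le n}|^{1/n}$, over $x_j$ and $f_i$ in the unit balls of $E$ and $E^*$. The space $E$ is weak Hilbert if $\Gamma=\sup_n\Gamma_n<\infty$.

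Some weak Hilbert spaces are not isomorphic to a Hilbert space. The 2-convexified Tsirelson space is an example, due to Johnson (see [Pis88]).

## 3 Main Results

**Theorem 3.1.** If $E$ is weak Hilbert, then for every $\mathcal X$ and $\epsilon>0$,
$$\mathrm{dim_E}(\mathcal F,\mathcal X,\epsilon)<\tilde\gamma^\star\Big(\big(\tfrac{\epsilon}{9\Gamma}\big)^2,\log\tfrac32;\mathcal X\Big)$$
whenever the right side is finite.

**Theorem 3.2.** If $E$ is not weak Hilbert, there are finite sets $\mathcal X_2,\mathcal X_3,\dots\subseteq E$ such that, for every information measure and all $\lambda,c>0$,
$$\lim_{G\to\infty}\frac{\mathrm{dim_E}(\mathcal F,\mathcal X_G,1)}{\tilde\gamma(\lambda,c;\mathcal X_G)}=\infty.$$

With (1), these theorems show that both inequalities of [HKLL21] extend to weak Hilbert spaces, and that no information measure extends them further. We state two lemmas and then derive the theorems. All lemmas are proved in the appendix.

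### 3.1 Proofs of the theorems

**Lemma 3.3.** Let $f_1,\dots,f_k$ be linearly independent elements of the unit ball of $E^*$. There are a contraction $\phi:E\to\ell_2^k$ and a matrix $A$ with $(f_i(x))_{i\le k}=A\phi(x)$ for all $x$, and $|\det A|\le(\sqrt e\,\Gamma_k)^k$.

*Proof of Theorem 3.1.* Take any sequence $x_1,\dots,x_n$ as in Definition 2.1, with witnesses $f_i$. By rescaling and monotonicity in $\lambda$, we may assume $\epsilon=\epsilon'=1$. It suffices to show $\gamma_n^\star((9\Gamma)^{-2};\mathcal X)>n\log\frac32$.

Let $M=(f_i(x_j))$, and let $P$ be $2I$ minus the strictly lower triangular part of $M$. The rows of $P$ have length at most $\sqrt5$. The matrix $M+P$ is triangular with diagonal entries above $3$. Write $M_S$ for the rows of $M$ indexed by $S$. Expanding the determinant by rows gives
$$3^n<\det(M+P)\le\sum_{S\subseteq[n]}\operatorname{vol}(M_S)\,5^{(n-|S|)/2}.$$
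Since $\sqrt{3/2}\,(1/5+\sqrt5)<3$, some $S$ satisfies $5^{|S|}\operatorname{vol}(M_S)>(3/2)^{n/2}$. In particular $k=|S|\ge1$, and the $f_i$ with $i\in S$ are linearly independent. Applying Lemma 3.3 to them,
$$\det\Big(I+81\Gamma^2\sum_j\phi(x_j)\phi(x_j)^\top\Big)\ge(81\Gamma^2)^k\frac{\operatorname{vol}(M_S)^2}{(\det A)^2}\ge25^k\operatorname{vol}(M_S)^2>\Big(\frac32\Big)^n.\qquad\square$$

For the converse, we use that information is unchanged by orthogonal mixing of the observations, whereas $\epsilon$-independence is not. The next lemma selects a convenient mixing.

**Lemma 3.4.** Suppose $z_1,\dots,z_T\in E$ span $h$ dimensions. There are orthonormal $a_1,\dots,a_h\in\mathbb R^T$ and unit functionals $g_1,\dots,g_h$ such that the vectors $v_i=\sum_ta_i(t)z_t$ have nonincreasing norms, $g_i(v_i)=\|v_i\|$, and $g_i(v_j)=0$ for $j>i$. Moreover, for every information measure and $\lambda>0$,
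$$\gamma(z_1/\sqrt\lambda,\dots,z_T/\sqrt\lambda)\le\sum_{i\le h}\omega\big(\|v_i\|/\sqrt\lambda\big)\le h\,\omega\big(\sqrt{T/\lambda}\,\max_t\|z_t\|\big).$$

*Proof of Theorem 3.2.* Fix an integer $G\ge2$, and let $n$ be minimal with $\Gamma_n>G$. Hadamard's inequality gives $n>G^2$. Choose $x_j,f_i$ in the unit balls such that $M=(f_i(x_j))$ has $|\det M|>G^n$. By minimality and the Cauchy–Binet formula, any $i<n$ functionals $g_a$ of norm at most one satisfy
$$\operatorname{vol}\big((g_a(x_j))_{a\le i,\,j\le n}\big)\le\binom ni^{1/2}G^i.\tag{2}$$

*The action set.* Apply Gram–Schmidt to the rows of $M$, always taking the row with the longest residual, and relabel the rows in that order. This gives an orthonormal basis $o_1,\dots,o_n$ and residual lengths $\rho_1\ge\dots\ge\rho_n$ whose product exceeds $G^n$. For $k=\lfloor n/2\rfloor$, (2) gives $\rho_1\cdots\rho_k\le2^{n/2}G^k$. Hence $\rho_{k+1}>G/2$. Set
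$$y_l=\frac2G\sum_jo_l(j)x_j,\qquad\mathcal X_G=\{y_1,\dots,y_{k+1}\}.$$
For $i\le k+1$ we have $f_i(y_i)>1$, and $f_i(y_l)=0$ when $l>i$. Listing the actions in reverse order shows that $\mathrm{dim_E}(\mathcal F,\mathcal X_G,1)>n/2$.

*Its information gain.* Take any design of length $n$ in $\mathcal X_G$. Call an action light if it occurs at most $G$ times, and heavy otherwise. For every $f$, the light observations satisfy
$$\sum_{\text{light}}f(z)^2\le G\sum_lf(y_l)^2\le\frac4G\sum_jf(x_j)^2.$$
By (I1) and (I2), they contribute at most $n\,\omega(2/\sqrt{G\lambda})$.

The heavy observations span $h\le n/G$ dimensions. Apply Lemma 3.4 to them. Each heavy observation is $2/G$ times a combination of the $x_j$ with a unit coefficient vector. Since the $a_i$ are orthonormal, $v_b=\frac2G\sum_jD_{bj}x_j$ for a matrix with $\|D\|_F^2\le n$. Thus the first $i$ rows of $D$ have volume at most $(n/i)^{i/2}$. By (2),
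$$\|v_i\|^i\le\det(g_a(v_b))_{a,b\le i}\le2^i\binom ni^{1/2}(n/i)^{i/2}\le(4n/i)^i.$$
Adding the two contributions gives $\gamma_n(\lambda;\mathcal X_G)\le\eta n$, where
$$\eta=\omega\Big(\frac2{\sqrt{G\lambda}}\Big)+\int_0^{1/G}\omega\Big(\frac4{s\sqrt\lambda}\Big)\,ds.$$
By (I3), $\eta\to0$ as $G\to\infty$. Since $\gamma_T$ is nondecreasing in $T$, we get $\tilde\gamma(\lambda,c;\mathcal X_G)\le\eta n/c+1$ once $\eta<c$. This is $o(n)$. $\square$

## 4 Case Study: The Size of the Gap for $\ell_q$ Balls

Theorem 3.2 gives no rate. We now quantify the gap for linear models with an $\ell_q$ constraint.

**Setting.** Let $1/p+1/q=1$ and $E=\ell_p$, so that $\mathcal F$ is a ball of $\ell_q$. For $q=1$, take $E=c_0$.

**Theorem 4.1.** Let $2<q<\infty$. There is $a_q>0$ with the following property. For every information measure, all $\lambda,c>0$ and all sufficiently large $N$, there is a finite set $\mathcal X$ of actions of norm at most $4\sqrt q$ with
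$$\mathrm{dim_E}(\mathcal F,\mathcal X,1)\ge2^N\ge\exp\big(\tilde\gamma(\lambda,c;\mathcal X)^{a_q}\big).$$

**Theorem 4.2.** Let $2<q<\infty$. There is $C_q$ such that for every $\mathcal X$ and $\epsilon>0$,
$$\mathrm{dim_E}(\mathcal F,\mathcal X,\epsilon)\le\exp\Big(C_q\,\tilde\gamma^\star\big(\tfrac{\epsilon^2}{4q},\tfrac1{40};\mathcal X\big)^{q/2}\Big).$$

**Theorem 4.3.** Let $1\le q<2$ and $\mathcal X=\{2e_1,2e_2,\dots\}$. Then $\mathrm{dim_E}(\mathcal F,\mathcal X,1)=\infty$, while $\tilde\gamma(\lambda,c;\mathcal X)<\infty$ for every information measure and all $\lambda,c>0$.

The first theorem rests on the following construction. It places exponentially many mutually independent actions arbitrarily close to a subspace of polynomial dimension.

**Lemma 4.4.** Let $2<q<\infty$. There is an integer $C=C(q)$ such that the following holds for every $\delta>0$ and all sufficiently large $N$. There are $f_u\in\ell_q$ and $y_v,w_v\in\ell_p$, indexed by $u,v\in\{0,1\}^N$, with
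$$\|f_u\|\le1,\quad\|y_v\|\le\delta,\quad\|w_v\|\le3\sqrt q,\quad\dim\operatorname{span}\{w_v\}\le N^C,$$
and $f_u(y_v+w_v)=\frac32\mathbf 1\{u=v\}$.

*Proof of Theorem 4.1.* Choose $\delta\le1$ with $\omega(\delta\sqrt{2/\lambda})\le c/2$, and let $\mathcal X=\{y_v+w_v\}$. The witnesses $f_u$ show that the eluder dimension is at least $2^N$. Since $f(y+w)^2\le2f(y)^2+2f(w)^2$, the axioms and Lemma 3.4 give
$$\gamma_T(\lambda;\mathcal X)\le cT/2+N^C\omega\big(3\sqrt{2qT/\lambda}\big).$$
At $T=N^{C+1}$, the last term is $O(N^C\log N)=o(T)$. So $\tilde\gamma\le N^{C+1}$ for large $N$, and $a_q=1/(C+2)$ works. $\square$

For the upper bound, we find a large RKHS ball inside $\mathcal F$ by taking random differences of witnesses.

**Lemma 4.5.** Let $2\le q<\infty$ and $W\ge2$, and let $f_1,\dots,f_W$ lie in the unit ball of $\ell_q$. There is $S\subseteq[W]$ with $|S|\ge\sqrt W$ such that, for independent uniform $a,b\in S$, the functional $g=(f_a-f_b)/2$ satisfies
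$$\mathbb E\,e^{g(y)}\le\exp\big(C_0\|y\|^2(\log W)^{-2/q}\big)\quad\text{for all }y\in\ell_p.$$
Here $C_0$ is an absolute constant.

*Proof of Theorem 4.2.* As before, take an independent sequence $x_1,\dots,x_n$ with witnesses $f_i$, and assume $\epsilon=\epsilon'=1$. It suffices to show that $n\ge\exp(C_qk^{q/2})$ implies $\gamma_k^\star(1/(4q);\mathcal X)>k/40$.

Take $k$ consecutive blocks of $W=\lfloor n/k\rfloor$ indices. Applying Lemma 4.5 in each block gives independent random functionals $g_1,\dots,g_k$ of norm at most one.

*The $g_j$ define a contraction.* We use the smoothness inequality of $\ell_q$ (see [BCL94]),
$$\|u+v\|^2\le\|u\|^2+2v(Ju)+(q-1)\|v\|^2,$$
where $Ju\in\ell_p$ satisfies $\|Ju\|=\|u\|$ and $u(Ju)=\|u\|^2$.

Fix a unit vector $\alpha\in\mathbb R^k$ and put $u_j=\sum_{i\le j}\alpha_ig_i$. Let $y_j=Ju_{j-1}$ if $\|u_{j-1}\|\le\sqrt q$, and $y_j=0$ otherwise. By Lemma 4.5 and the exponential maximal inequality, the martingale $Z_j=\sum_{i\le j}\alpha_ig_i(y_i)$ satisfies
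$$\mathbb P\big(\max_jZ_j>\tfrac12\big)\le\exp\Big(-\frac{(\log W)^{2/q}}{16C_0q}\Big)\le\frac{5^{-k}}4$$
when $C_q$ is large. Outside this event, induction gives $\|u_j\|^2\le2Z_j+q-1\le q$ for all $j$.

Take a union bound over a $1/2$-net of the sphere with at most $5^k$ points. With probability at least $3/4$, we have $\|\sum_j\alpha_jg_j\|\le2\sqrt q$ for all unit $\alpha$. Then $\phi(x)=(g_j(x))_{j\le k}/(2\sqrt q)$ is a contraction.

*The $g_j$ remain witnesses.* For each $b$, at most three indices $a<b$ have $|f_b(x_a)|>1/2$. So with probability at least $1-7k/\sqrt W\ge3/4$, the two indices drawn in every block are distinct and, when ordered as $a<b$, satisfy $|f_b(x_a)|\le1/2$. Fix an outcome in both events, and let $z_j$ be the action $x_a$ of block $j$. Then
$$|g_j(z_j)|>\tfrac14,\qquad\sum_{i<j}g_j(z_i)^2\le1.$$
Put $v_i=2\sqrt q\,\phi(z_i)$ and $V_j=I+\sum_{i<j}v_iv_i^\top$. We have $e_j^\top V_je_j\le2$ and $|e_j^\top v_j|>1/4$, so Cauchy–Schwarz gives $v_j^\top V_j^{-1}v_j>1/32$. Each observation therefore raises the log-determinant by more than $\log(33/32)>1/40$. $\square$

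*Proof of Theorem 4.3.* The coordinate functionals witness infinite eluder dimension. By (I3), choose $L$ with $\omega(2\sqrt{m/\lambda})\le cm/2$ for all $m>L$. Consider a design whose length $T$ is a power of two. By (I1), $m$ copies of $2e_i$ are equivalent to one copy of $2\sqrt m\,e_i$. So the actions repeated more than $L$ times contribute at most $cT/2$.

The other observations are dominated, in the sense of (I1), by $T$ distinct vectors $2\sqrt L\,e_i$. Mixing these with an orthogonal Hadamard matrix gives $T$ vectors of norm $2\sqrt L\,T^{1/p-1/2}$. This norm tends to zero because $p>2$. For large $T$, they too contribute at most $cT/2$. $\square$

## 5 Conclusion

Among balls of Banach spaces, the equivalence of eluder dimension and information gain holds precisely for weak Hilbert spaces. It is also unstable: replacing $\ell_2$ by $\ell_q$, with $q$ arbitrarily close to $2$, destroys every polynomial bound on eluder dimension in terms of information gain. We have not determined the best exponent for $q>2$, which lies between $a_q$ and $q/2$. The lower bounds concern worst-case action sets, and a particular action set may still admit a well-matched kernel.

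## A Missing proofs of the lemmas

*Proof of Lemma 3.3.* Let $Vx=(f_i(x))_{i\le k}$. Let $A$ map the Euclidean ball onto the ellipsoid of least volume containing the image under $V$ of the unit ball of $E$. Then $\phi=A^{-1}V$ is a contraction.

John's theorem gives unit vectors $z_l$ in the closure of $\{\phi(x):\|x\|\le1\}$ and weights $c_l>0$ with $\sum_lc_lz_lz_l^\top=I$ and $\sum_lc_l=k$. By Cauchy–Binet,
$$1=\sum_{|J|=k}\det(z_J)^2\prod_{l\in J}c_l\le\frac{k^k}{k!}\max_J\det(z_J)^2\le e^k\max_J\det(z_J)^2.$$
The definition of $\Gamma_k$ gives $|\det A|\,|\det z_J|\le\Gamma_k^k$ for every $J$, and the claim follows. $\square$

*Proof of Lemma 3.4.* Define $V:\ell_2^T\to E$ by $Ve_t=z_t$. Successively choose $a_i$ to maximize $\|Va\|$ over unit vectors orthogonal to $\ker V$ and to $a_1,\dots,a_{i-1}$. Let $g_i$ be a norming functional of $v_i=Va_i$. On that sphere $g_i\circ V$ is maximized at $a_i$, so it vanishes at $a_j$ for $j>i$.

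Parseval's identity gives $\sum_if(v_i)^2=\sum_tf(z_t)^2$ for all $f$. Now use (I1), (I2) and $\|v_i\|\le\sqrt T\max_t\|z_t\|$. $\square$

*Proof of Lemma 4.5.* For nonempty $S\subseteq[W]$, let $h_S$ be the point of least norm in $\operatorname{conv}\{f_i:i\in S\}$. Choose $S$ to maximize
$$\|h_S\|^q+2\log|S|/\log W.$$
Comparison with $[W]$ gives $|S|\ge\sqrt W$.

Fix a unit vector $y$ and $t>0$, and suppose $S'=\{i\in S:(f_i-h_S)(y)\ge t\}$ is nonempty. Then $\|h_{S'}-h_S\|\ge t$, and the midpoint of $h_S$ and $h_{S'}$ has norm at least $\|h_S\|$. Clarkson's inequality,
$$\big\|\tfrac{h+h'}2\big\|^q+\big\|\tfrac{h-h'}2\big\|^q\le\tfrac12\big(\|h\|^q+\|h'\|^q\big),$$
yields $\|h_{S'}\|^q\ge\|h_S\|^q+2(t/2)^q$. By maximality, $|S'|/|S|\le\exp(-(t/2)^q\log W)$.

Consequently $\mathbb P(|g(y)|\ge t)\le4\exp(-(t/2)^q\log W)$. Since $q\ge2$, the symmetric variable $(\log W)^{1/q}g(y)$ is sub-Gaussian with an absolute constant. $\square$

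The rest of the appendix proves Lemma 4.4. Throughout, $1<p<2<q$. We hash $N$-bit strings to strings of bounded length using polynomially many seeds, and measure collisions in a factorization norm.

**Additional notation.** Let $s$ be a random seed with finitely many values, and let $M_s$ be a complex square matrix for each $s$. Consider representations
$$M_s(u,v)=\int_\Omega\langle f_{s,u},g_{s,v}\rangle,$$
where $\Omega$ is a finite set with a positive measure and the functions take values in a finite-dimensional complex Hilbert space. Define
$$\nu(M_s)=\inf\ \max_u\big\|(\mathbb E_s|f_{s,u}|^2)^{1/2}\big\|_{L_q(\Omega)}\cdot\max_v\big\|(\mathbb E_s|g_{s,v}|^2)^{1/2}\big\|_{L_p(\Omega)}.$$
This number belongs to the random matrix as a whole. A deterministic matrix is the case of a constant seed. For a map $h$, write $\mathrm{Eq}_h(u,v)=\mathbf 1\{h(u)=h(v)\}$. All products of matrices below are entrywise.

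**Lemma A.1.** The quantity $\nu$ has the following properties.

- (a) It is a seminorm.
- (b) It does not increase when $M_s(u,v)$ is replaced by $M_s(h(u),h(v))$ for a fixed map $h$.
- (c) $\nu(M_sM'_{s'})\le\nu(M_s)\nu(M'_{s'})$ if $s$ and $s'$ are independent.
- (d) $\nu(M_s\,\mathrm{Eq}_{h_s})\le\nu(M_s)$ for any maps $h_s$ depending on the same seed.
- (e) $\nu(\mathbb E_sM_s)\le\nu(M_s)$.
- (f) Conditioning $s$ on an event of probability at least $1/2$ at most doubles $\nu$.

*Proof.* For (a), scale a representation of cost $c$ so that its two factors are $c^{1/q}$ and $c^{1/p}$, and add representations by taking the disjoint union of their measure spaces. Part (b) is a relabeling. For (c), take tensor products on the product measure space. For (d), tensor $f_{s,u}$ and $g_{s,v}$ with the basis vectors $e_{h_s(u)}$ and $e_{h_s(v)}$. For (e), take the Hilbert direct sum over $s$ with weights $\sqrt{\mathbb P(s)}$. In (f), each factor grows by at most $\sqrt2$. $\square$

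The next lemma is the only step that needs $p\ne2$.

**Lemma A.2.** There is $\sigma=\sigma(p)\in(0,1)$ with the following property. Let $s$ be "erased" with probability $\sigma$ and "kept" otherwise. Fix a finite alphabet and $\rho\in\mathbb C$ with $|\rho|=2$. Let $A_s$ have unit diagonal, with off-diagonal entries $\rho$ when erased and $0$ when kept. Then $\nu(A_s)\le1$.

*Proof.* On the uniform two-point space, choose a function $r>0$ with $\mathbb Er^p=1$ such that the two values of $w=r^{p-2}$ have ratio $100$. Set $\sigma=\frac12\min r^p$.

In the inner product $\langle b,b'\rangle_w=\mathbb E[wb\overline{b'}]$, the map $b\mapsto\mathbb E[wb]/w$ is a rank-one idempotent of norm $\kappa=(\mathbb Ew\cdot\mathbb Ew^{-1})^{1/2}>5$. By the elliptical range theorem [Li96], its numerical range is $\{z:|z|+|z-1|\le\kappa\}$, which contains $\rho$. So there is a function $b$ with
$$\mathbb E[w|b|^2]=1,\qquad\mathbb E[wb]\,\mathbb E[\bar b]=\rho.$$
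Pointwise $w|b|^2\le2$, and hence $\sigma|b|^2\le r^2$. Define $a\ge0$ by $(1-\sigma)a^2+\sigma|b|^2=r^2$. Then $\mathbb E[wa^2]=1$.

Let $\Omega$ carry an independent point $\xi_u$ of the two-point space for each letter $u$. Take orthonormal vectors $e_*$ and $(e_u)$. Put
$$g_{\mathrm{erased},u}=b(\xi_u)e_*,\qquad g_{\mathrm{kept},u}=a(\xi_u)e_u,\qquad f_{s,u}=w(\xi_u)g_{s,u}.$$
These functions represent $A_s$. The square functions of $g$ and $f$ are $r(\xi_u)$ and $r(\xi_u)^{p-1}$, which have norm one in $L_p$ and $L_q$ respectively. $\square$

Random erasures now give a hash that shortens its input by a constant factor.

**Lemma A.3.** There is $\beta=\beta(p)\in(0,1)$ with the following property. For every $\delta_0>0$ there are a constant $b_0$ and a seed $s$ with finitely many values such that, for every $N$, some maps $h_s:\{0,1\}^N\to\{0,1\}^{N'}$ satisfy
$$N'\le\beta N+b_0,\qquad\nu(\mathrm{Eq}_{h_s}-I)\le\delta_0.$$

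*Proof.* Let $s$ erase each of $L$ coordinates independently with probability $\sigma$. For words $u,v$ of length $L$, let $Q_s(u,v)$ indicate agreement on the kept coordinates, and let $d(u,v)$ be the Hamming distance. Lemma A.2 and parts (b) and (c) of Lemma A.1 give $\nu(Q_s\rho^{d})\le1$ for $|\rho|=2$.

Multiply by $\rho^{-j}$ and average over $\rho=2\zeta$, where $\zeta$ runs through the $(L+1)$-th roots of unity. This gives
$$\nu(Q_s\mathbf 1\{d=j\})\le2^{-j},\qquad0\le j\le L.$$
So on any code with minimum distance greater than $d_0$, we have $\nu(Q_s-I)\le2^{-d_0}$.

Put $\beta=1-\sigma/4$ and choose $d_0$ with $2^{1-d_0}\le\delta_0$. Take $L$ so large that $(1-\sigma/2)L\le\beta(L-d_0)$, and that at least $\sigma L/2$ coordinates are erased with probability at least $1/2$. Condition $s$ on this event.

Encode $N$ bits with a Reed–Solomon code of length $L$, dimension $L-d_0$ and distance $d_0+1$, whose symbols have $\lceil N/(L-d_0)\rceil+L$ bits. Let $h_s$ output the kept symbols, padded to a common length. This length is at most $\beta N+L(L+1)$, and part (f) gives the bound on $\nu$. $\square$

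Composing $O(\log N)$ such maps would add up their errors. We avoid this by drawing spare seeds and recording the results of all ways of skipping some of them.

**Lemma A.4.** There are $C_1,c_1>0$, depending only on $p$, with the following property. For every $N\ge2$ there is a random map $H:\{0,1\}^N\to\{0,1\}^{N'}$, drawn from at most $N^{C_1}$ maps, with
$$N'\le C_1\sqrt N,\qquad\nu(\mathbb E\,\mathrm{Eq}_H-I)\le N^{-c_1}.$$

*Proof.* Choose an integer $m$ with $\kappa:=e(m+1)\le\beta^{-m/2}$, and use Lemma A.3 with $\delta_0=1/(2\kappa)$. Let $j$ be the least integer with $\beta^{mj}N\le1$. Put $r=mj$ and $k=r+j-1$. Both $\binom kr$ and $\binom kj$ are at most $\binom{r+j}{j}\le\kappa^j$.

Draw independent seeds $s_1,\dots,s_k$. For $J\subseteq[k]$, let $h_J$ apply the maps $h_{s_i}$, $i\in J$, in increasing order, each at the current input length. Define $H=(h_J)_{|J|=r}$. Each component has length at most $1+b_0/(1-\beta)$, and there are at most $\kappa^j\le\beta^{-m/2}\sqrt N$ components. Since $k=O(\log N)$, the number of possible maps $H$ is polynomial in $N$.

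Fix $u\ne v$ and scan $i=1,\dots,k$, starting with $J=\emptyset$. Add $i$ to $J$ if $h_{J\cup\{i\}}(u)\ne h_{J\cup\{i\}}(v)$. Otherwise call $i$ a failure. If $H(u)=H(v)$, then fewer than $r$ indices are added, so there are at least $j$ failures.

For $B\subseteq[k]$ with $|B|=j$, write $J_i=[i-1]\setminus B$ and
$$P_B(u,v)=\prod_{i\in B}(\mathrm{Eq}_{h_{s_i}}-I)\big(h_{J_i}(u),h_{J_i}(v)\big).$$
This is the indicator that $B$ consists of the first $j$ failures. Indeed, the factor at $i=\max B$ forces the two strings to stay distinct along $J_i$, and each factor says that its own seed would merge them. Also $P_B(u,u)=0$. Therefore
$$\mathrm{Eq}_H-I=\sum_{|B|=j}P_B\,\mathrm{Eq}_H.$$

Fix $B$ and the seeds outside $B$. The maps $h_{J_i}$ are then fixed, and the factors of $P_B$ are independent. Parts (b), (c) and (d) of Lemma A.1 give $\nu(P_B\,\mathrm{Eq}_H)\le\delta_0^j$. Average over the seeds in $B$ using (e). Then average over the other seeds and sum over $B$ using (a). We obtain
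$$\nu(\mathbb E\,\mathrm{Eq}_H-I)\le(\kappa\delta_0)^j=2^{-j}\le N^{-c_1},\qquad c_1=\frac1{m\log_2(1/\beta)}.\qquad\square$$

*Proof of Lemma 4.4.* Fix a large threshold $N_*$. Compose independent maps from Lemma A.4 until the length is at most $N_*$, and call the composition $\bar H$. If $N_*$ is large enough, the successive lengths $N_0=N,N_1,\dots$ satisfy $N_{i+1}\le N_i^{2/3}\le N_i/2$. Hence there are at most $N^{3C_1}$ possible maps $\bar H$.

Let $R=\mathbb E\,\mathrm{Eq}_{\bar H}$. Telescoping over the stages and using parts (a) and (b) of Lemma A.1,
$$\nu(I-R)\le\sum_{i:N_i>N_*}N_i^{-c_1}\le\frac{N_*^{-c_1}}{1-2^{-c_1}}<\frac{\delta}{3\sqrt q}$$
for a suitable $N_*=N_*(p,\delta)$. The matrix $R$ is the Gram matrix of real unit vectors $\psi_u$, with one coordinate for each possible map and output. Their dimension is at most $2^{N_*}N^{3C_1}$. For large $N$ this is at most $N^C$, where $C=\lceil3C_1\rceil+1$.

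It remains to pass to real scalar functions. For $z\in\mathbb R^D$, let $\hat z(\xi)=\langle z,\xi\rangle$ on the uniform cube $\{\pm1\}^D$. This map preserves inner products. It satisfies $\|\hat z\|_p\le|z|$ and, by Khintchine's inequality, $\|\hat z\|_q\le\sqrt q\,|z|$.

Apply it pointwise to a nearly optimal representation of $I-R$, viewing the complex Hilbert space as a real one. After rescaling, we get $f'_u$ and $y'_v$ with
$$f'_u(y'_v)=(I-R)(u,v),\qquad\|f'_u\|_q\le1,\qquad\|y'_v\|_p\le\delta/3.$$
On the disjoint union of this measure space and the cube used for the $\psi_u$, set
$$f_u=\tfrac12\big(f'_u,\ \hat\psi_u/\sqrt q\big),\qquad y_v=(3y'_v,\ 0),\qquad w_v=\big(0,\ 3\sqrt q\,\hat\psi_v\big).$$
The underlying set is finite, so its $L_p$ and $L_q$ spaces can be identified isometrically with coordinate subspaces of $\ell_p$ and $\ell_q$, preserving the pairing. The norm and dimension bounds hold, and $f_u(y_v+w_v)=\frac32\big((I-R)+R\big)(u,v)=\frac32\mathbf 1\{u=v\}$. $\square$
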